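# Relative Kantorovich–Rubinstein duality without compactness or moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Kantorovich–Rubinstein duality relative to a reservoir for σ-finite Radon measures on an arbitrary complete metric pair, with no moment condition. Whenever the transport cost is finite, there is an optimal coupling and an optimal potential, although the potential need not be integrable. The real-valued Radon measures of finite Kantorovich–Rubinstein norm are identified isometrically with the normal, locally order bounded functionals on the relative Lipschitz functions. This extends a theorem of Bubenik and Elchesen, which treats measures of finite first moment on boundedly compact spaces. Neither completeness nor local finiteness can be dropped.

## 1. Introduction

A metric pair $(X,A)$ consists of a metric space $(X,d)$ and a nonempty closed set $A\subset X$, which can supply or absorb any amount of mass. Write $d_A$ for the distance to $A$. A *coupling* of Borel measures $\mu,\nu$ on $X\setminus A$ is a Borel measure $\pi$ on $X^2$ whose marginals restrict to $\mu$ and $\nu$ on $X\setminus A$. With $\Pi(\mu,\nu)$ the set of couplings, put
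$$W_1(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\bar d\,d\pi\in[0,\infty],\qquad \bar d(x,y)=\min\{d(x,y),\,d_A(x)+d_A(y)\}.$$
Let $\operatorname{Lip}(X,A)$ be the space of Lipschitz functions vanishing on $A$, normed by the Lipschitz number $L(f)$. Let $\mathcal M_1(X,A)$ be the space of differences of Radon measures on $X\setminus A$ that integrate $d_A$.

The main theorem of Bubenik and Elchesen [BE, Theorem 1.13] concerns boundedly compact $X$. It identifies $\mathcal M_1(X,A)$ with the sequentially order continuous dual of $\operatorname{Lip}(X,A)$, and it shows that the operator norm of $\xi\in\mathcal M_1(X,A)$ equals $\|\xi\|_{\mathrm{KR}}=W_1(\xi^+,\xi^-)$.

We remove both the compactness hypothesis and the moment hypothesis. The second is the more serious one, since it requires each measure separately to be transportable to $A$ at finite cost. Without it, Lipschitz functions need not be integrable, integrable potentials can leave a duality gap, and minimizing sequences of couplings can lose mass.

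### Summary of results

Call $(X,A)$ *complete* if the quotient metric space $(X/A,\bar d)$ is complete. This holds whenever $X$ is complete. Let $\mathcal R^+(X,A)$ be the set of σ-finite Radon measures on $X\setminus A$, and let $\mathcal R(X,A)$ be the space of their formal differences. For separable $X$, σ-finiteness is automatic. We assume nothing near $A$ or at infinity, and even bounded sets far from $A$ may have infinite mass.

**Theorem 1.1** (Theorem 5.1). *Let $(X,A)$ be complete and let $\mu,\nu\in\mathcal R^+(X,A)$ with $W_1(\mu,\nu)<\infty$. For $f\in\operatorname{Lip}(X,A)$, the number*
$$\langle\mu-\nu,f\rangle=\int\big(f(x)-f(y)\big)\,d\pi(x,y)$$
*is the same for all couplings $\pi$ of finite cost. It depends only on $\mu-\nu$ and $f$, and it equals $\int f\,d(\mu-\nu)$ when $f$ is integrable. Moreover,*
$$W_1(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\bar d\,d\pi=\max_{L(f)\le1}\langle\mu-\nu,f\rangle .$$

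The theorem also holds for $A=\emptyset$, that is, for classical transport between infinite Radon measures on a complete metric space.

The functionals that arise have an intrinsic description. A bounded functional $T$ on $\operatorname{Lip}(X,A)$ is *normal* if $T(f_i)\to T(f)$ for every norm bounded net converging pointwise and monotonically to $f$. It is *locally order bounded* if each point of $X\setminus A$ has a neighborhood $V$ and a constant $C$ such that $|T(f)|\le C\|f\|_\infty$ for all $f$ vanishing off $V$. Put
$$\mathcal M_{\mathrm{KR}}(X,A)=\{\xi\in\mathcal R(X,A) : \|\xi\|_{\mathrm{KR}}=W_1(\xi^+,\xi^-)<\infty\}.$$
The following is our main result.

**Theorem 1.2** (Theorem 5.2). *Let $(X,A)$ be complete. Then $\xi\mapsto\langle\xi,\cdot\rangle$ is a linear bijection from $\mathcal M_{\mathrm{KR}}(X,A)$ onto the normal, locally order bounded functionals on $\operatorname{Lip}(X,A)$, and $\|\xi\|_{\mathrm{op}}=\|\xi\|_{\mathrm{KR}}$. The order bounded functionals among them correspond to $\mathcal M_1(X,A)$.*

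The theorem of Bubenik and Elchesen is the order bounded, boundedly compact case (Corollary 5.3).

When there are enough integrable test functions, we also obtain a formula that detects infinite cost. Call an ideal $E\subset\operatorname{Lip}(X,A)$ *norming* if $\sup\{f(x): f\in E,\ L(f)\le1\}=d_A(x)$ for all $x$.

**Theorem 1.3** (Theorem 5.4). *Let $(X,A)$ be complete, let $\mu,\nu\in\mathcal R^+(X,A)$, and let $E$ be a norming ideal of $(\mu+\nu)$-integrable functions. Then, in $[0,\infty]$,*
$$W_1(\mu,\nu)=\sup\Big\{\int f\,d\mu-\int f\,d\nu : f\in E,\ L(f)\le1\Big\}.$$

In particular, the norm formula of [BE, Theorem 1.11] for functionals $T$ on compactly supported Lipschitz functions holds without the hypothesis that $|T|$ is bounded (Corollary 5.5).

These results rest on an existence theorem that tolerates a singular set. Here $\mathcal F(M)$ is the Lipschitz-free space of $M$, recalled in Section 2.2.

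**Theorem 1.4** (Proposition 3.2 and Theorem 4.4). *Let $M$ be a complete metric space and let $S\subset M$ be closed and purely 1-unrectifiable. Let $T\in\mathcal F(M)$ be locally order bounded on $M\setminus S$. Then $T$ is given locally on $M\setminus S$ by a real-valued Radon measure $\xi$. There is a measure $\sigma$ on $M^2$, whose marginals restrict to $\xi^+$ and $\xi^-$ on $M\setminus S$, such that*
$$T(f)=\int\big(f(x)-f(y)\big)\,d\sigma\quad\text{for all Lipschitz }f,\qquad \|T\|=\int d(x,y)\,d\sigma .$$

The hypotheses of Theorem 1.1 are sharp (Section 5.3). The theorem fails for every incomplete pair, and it can fail on $[0,1]$ if local finiteness is violated at a single point. Existence of optimal couplings fails for the quadratic cost.

### Application to topological data analysis

Let $X=\{(x,y)\in\mathbb R^2:x\le y\}$ with the supremum metric, and let $A$ be the diagonal. Theorem 1.3 expresses the 1-Wasserstein distance between any two Radon measures on $X\setminus A$ through 1-Lipschitz functions compactly supported off the diagonal. This includes persistence measures of infinite total persistence.

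For example, let $\mu$ be length measure on $\bigcup_{n\ge1}\{n\}\times[n+1,n+2]$, and obtain $\nu$ by translating the $n$-th segment by $(2^{-n},2^{-n})$. Then $W_1(\mu,\nu)\le1$. However, $|\mu-\nu|$ has infinite mass on $\{1/2\le d_A\le1\}$, and its support is not purely 1-unrectifiable. So $\mu-\nu$ is covered neither by [BE] nor by the two theorems of Aliaga, Pernecká and Smith recalled next.

### Related work

Transport with a reservoir was studied by Figalli and Gigli [FG], Guillen, Mou and Święch [GMS], Divol and Lacombe [DL], and Che [Ch], for Euclidean or proper spaces and under moment conditions. Without moment conditions, Reber, Sabourin, Segers and de Valk [RSSV] study cyclically monotone couplings of infinite measures on $\mathbb R^n$. Ambrosio, Renzi and Vitillaro [ARV] decompose metric currents whose mass and boundary mass are finite on bounded sets.

The closest results concern Lipschitz-free spaces. Aliaga and Pernecká [AP2] represent differences of positive elements of $\mathcal F(M)$ by measures. Aliaga, Pernecká and Smith show that $T\in\mathcal F(M)$ is a *convex integral of molecules*, meaning that the two displayed identities of Theorem 1.4 hold for some $\sigma$, in two cases:

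- when $T$ is majorisable on annuli [APS1, Theorem 3.3], which forces finite mass on every annulus about the base point;
- when $M$ is purely 1-unrectifiable [APS2, Theorem 4.1].

Theorem 1.4 contains both, by taking $S$ to be a point or all of $M$. Some condition on $S$ is needed, by [APS1, Theorem 4.1]. Removing compactness from [BE] while keeping the first moment is essentially a consequence of [AP2, APS1], and we do not claim that case as new.

Several ideas in the proofs are borrowed. Defining a dual value through a coupling of finite cost is due, for probability measures, to Beiglböck and Schachermayer [BS]. Lemma 3.3 is a one-sided version of the locality of supports in free spaces [APPP]. The minimality argument in Lemma 4.1 comes from Smith's Choquet theory [Sm], and Proposition 4.2 is a counterpart of his concentration theorem and of the compact reduction of [ANPP]. What we add there is that a minimal object is a *sequential* limit of couplings with prescribed marginals, so that Schur's theorem yields tightness. Lemma 4.3 is a variant of constructions in [Ba, AGPP].

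## 2. Background

This section fixes notation and states the results that we quote. We write $\mu(f)=\int f\,d\mu$ and $\Delta f(x,y)=f(x)-f(y)$. For a set $K$, we write $d_K$ for the distance to $K$ and $K^r=\{d_K\le r\}$. An *ideal* of $\operatorname{Lip}(X,A)$ is a linear subspace that contains $g$ whenever it contains some $f$ with $|g|\le|f|$. A functional is *order bounded* if it is bounded on order intervals.

### 2.1. Metric pairs

The pseudometric $\bar d$ induces a metric on $X/A=(X\setminus A)\cup\{*\}$. If $\bar d(x,y)<d_A(x)$, then $\bar d(x,y)=d(x,y)$. Hence the two metrics have the same small balls about points of $X\setminus A$. It also follows that a $\bar d$-Cauchy sequence either tends to $*$ or is $d$-Cauchy, so $X/A$ is complete if $X$ is.

We have $\operatorname{Lip}(X,A)=\operatorname{Lip}(X/A,\{*\})$ isometrically. Couplings can be pushed forward by the quotient map, and pushed back by the section that sends $*$ to a fixed point of $A$. Both operations preserve the integrals of $\bar d$ and of $\Delta f$ for $f\in\operatorname{Lip}(X,A)$. In proofs we may therefore replace $(X,A)$ by $(X/A,\{*\})$.

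### 2.2. Lipschitz-free spaces

From here through Section 4, $(M,d)$ is a nonempty complete metric space. The space $\mathcal F(M)$ is the closed span of the functionals $\delta_x-\delta_y$ in the dual of $\operatorname{Lip}(M)/\mathbb R$. We view its elements as functionals on $\operatorname{Lip}(M)$ that vanish on constants or, given a base point $*$, as functionals on $\operatorname{Lip}(M,\{*\})$. We use three facts.

- **(F1)** The dual of $\mathcal F(M)$ is $\operatorname{Lip}(M)/\mathbb R$ [We, Chapter 3].
- **(F2)** If $T\in\mathcal F(M)$, then $T(f_i)\to T(f)$ whenever a net with bounded Lipschitz numbers converges pointwise to $f$. Also, there is a closed separable set $Y$ such that $T(f)=0$ whenever $f|_Y=0$. Both statements follow by approximating $T$ by finite sums.
- **(F3)** A bounded functional on $\operatorname{Lip}(M,\{*\})$ is normal if and only if it belongs to $\mathcal F(M)$ [AP1].

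A *plan* is a Borel measure $\pi$ on $M^2$ that is concentrated on a separable set and satisfies $\pi(d)<\infty$. It defines an element $T_\pi=\int(\delta_x-\delta_y)\,d\pi$ of $\mathcal F(M)$, as a Bochner integral. Thus $T_\pi(f)=\pi(\Delta f)$ and $\|T_\pi\|\le\pi(d)$.

### 2.3. Measure theory

For open $U\subset M$, let $\mathcal R^+(U)$ be the set of Borel measures on $U$ that are σ-finite, locally finite, and inner regular with respect to compact sets. Since $M$ is complete, these are exactly the locally finite Borel measures on $U$ that are concentrated on a separable set. Let $\mathcal R(U)$ be the vector space of their formal differences. By the Radon–Nikodym theorem, each $\xi=\mu-\nu$ is uniquely a difference $\xi^+-\xi^-$ of mutually singular measures, and
$$\mu=\xi^++\mu\wedge\nu,\qquad \nu=\xi^-+\mu\wedge\nu.\tag{2.1}$$
We put $|\xi|=\xi^++\xi^-$.

A finite signed Borel measure on an open set $V$ is determined by the integrals of the bounded Lipschitz functions vanishing off $V$. Indeed, $1\wedge n\,d_{M\setminus O}\uparrow1_O$ for every open $O\subset V$.

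### 2.4. Classical theorems

We use the following in the forms stated.

- **Daniell–Stone** [Bo, §7.8]. A positive functional $P$ on the bounded Lipschitz functions, such that $P(f_n)\to0$ whenever $f_n\downarrow0$ pointwise, is given by a finite Borel measure.
- **Prokhorov** [Bo, §8.6]. A uniformly tight sequence of Borel measures of bounded mass on a complete metric space has a subsequence converging weakly to a tight measure.
- **Kantorovich–Rubinstein** [Vi, Chapter 5]. Let $\alpha,\beta$ be finite measures of equal mass on a compact metric space, and let $c$ be a continuous pseudometric. The minimum of $\sigma(c)$ over measures $\sigma$ with marginals $\alpha,\beta$ is $\sup\{\alpha(f)-\beta(f):\Delta f\le c\}$.
- **Schur** [Di, Chapter VII]. If $(v_n)$ is bounded in $\ell^1$ and $\sum_{j\in J}v_n(j)$ converges as $n\to\infty$ for every $J\subset\mathbb N$, then $(v_n)$ converges in norm.

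## 3. Linear functionals and local measures

In this section we attach a measure to a locally order bounded functional and show that the measure controls the functional globally. Let $S\subset M$ be closed, possibly empty, and let $U=M\setminus S$.

### 3.1. Local representation

**Definition 3.1.** An element $\xi\in\mathcal R(U)$ *represents* $T\in\mathcal F(M)$ *on $U$* if each point of $U$ has a bounded open neighborhood $V\subset U$ such that $|\xi|(V)<\infty$ and $T(f)=\xi(f)$ for all Lipschitz $f$ vanishing off $V$.

This relation is linear in $(T,\xi)$, and $\xi$ is unique by Section 2.3. If the marginals of a plan $\pi$ restrict to $\mu,\nu\in\mathcal R^+(U)$, then $\mu-\nu$ represents $T_\pi$ on $U$.

**Proposition 3.2.** *A functional $T\in\mathcal F(M)$ is represented on $U$ if and only if it is locally order bounded on $U$.*

*Proof.* Necessity is clear. For sufficiency, fix $x\in U$. Choose a Lipschitz function $0\le\chi\le1$ that equals $1$ on an open ball $V\subset U$ about $x$ and has small support. Then $Q(f)=T(\chi f)$ satisfies $|Q(f)|\le C\|f\|_\infty$ on the bounded Lipschitz functions. Hence $Q=Q^+-Q^-$ with positive functionals given by $Q^\pm(f)=\sup\{\pm Q(g):0\le g\le f\}$ for $f\ge0$. We check Daniell's condition for $Q^+$; the case of $Q^-$ is symmetric.

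Fix $k\ge1$. As $F$ increases through the finite subsets of $M$, the functions $e_F=(1-kd_F)^+$ tend pointwise to $1$. For Lipschitz $0\le g\le1$, (F2) gives $Q^+(e_F)\ge Q(g\wedge e_F)\to Q(g)$. Thus $Q^+(e_F)\to Q^+(1)$. Given $\varepsilon>0$, we may therefore choose finite sets $F_k$ such that $u_k=1\wedge kd_{F_k}$ satisfies $Q^+(u_k)<2^{-k}\varepsilon$.

Let $1\ge f_n\downarrow0$ pointwise. We claim that $f_n\le\varepsilon+\sum_{k\le n}u_k$ for some $n$. Otherwise there are points $x_n$ with $f_n(x_n)>\varepsilon$ and $d_{F_k}(x_n)<1/k$ for all $k\le n$. This sequence is totally bounded, so it has a cluster point $z$. Then $f_m(z)\ge\varepsilon$ for all $m$, a contradiction. Hence $\lim Q^+(f_n)\le\varepsilon Q^+(1)+\varepsilon$, and Daniell's condition follows.

So there is a finite signed Borel measure $\xi_V$ on $V$ that gives $T$ on the functions vanishing off $V$. By Section 2.3 these measures agree on overlaps and vanish outside the separable set $Y$ of (F2). Countably many of the balls cover $Y\cap U$. The positive and negative parts of the $\xi_V$ therefore glue to measures $\xi^\pm\in\mathcal R^+(U)$, and $\xi^+-\xi^-$ represents $T$. ∎

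### 3.2. From local to global

**Lemma 3.3.** *Let $\xi$ represent $T\in\mathcal F(M)$ on $U$. If $f\ge0$ is Lipschitz and vanishes on $S$, then $T(f)\le\xi^+(f)$.*

*Proof.* Suppose that $T(f)>\xi^+(f)$. Then $Q(g)=T(g)-\xi^+(g)$ is finite for Lipschitz $0\le g\le f$, and it is additive. By (F2) it has the following property:

(∗) If $Q(g)>0$, and a net $0\le g_i\le g$ with bounded Lipschitz numbers tends pointwise to $g$, then $Q(g_i)>0$ for some $i$.

By (∗), we have $Q(f_0)>0$ for $f_0=(f-1/n)^+\wedge n$ with $n$ large. This function is bounded and its support lies in $U$.

Suppose that $0\le f_{k-1}\le f_0$ is Lipschitz with $Q(f_{k-1})>0$. For finite $F\subset M$ let
$$g_F=f_{k-1}\wedge\|f_0\|_\infty(1-kd_F)^+,\qquad g_\emptyset=0.$$
Since $g_F=f_{k-1}$ on $F$, (∗) gives $F=\{z_1,\dots,z_m\}$ with $Q(g_F)>0$. Now $g_F$ is the sum of the nonnegative functions $g_{\{z_1,\dots,z_j\}}-g_{\{z_1,\dots,z_{j-1}\}}$, and the $j$-th of them vanishes off the ball $B(z_j,1/k)$. Let $f_k$ be one of them with $Q(f_k)>0$. Then $0\le f_k\le f_{k-1}$.

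The supports of the $f_k$ are nonempty, closed and nested, and their diameters tend to $0$. By completeness they shrink to a point, which lies in $U$. For large $k$, Definition 3.1 gives $Q(f_k)=-\xi^-(f_k)\le0$, a contradiction. ∎

**Corollary 3.4.** *If $S$ has at most one point, then each $\xi\in\mathcal R(U)$ represents at most one element of $\mathcal F(M)$.*

*Proof.* Suppose that $0$ represents $T$. By Lemma 3.3 for $T$ and $-T$, the functional $T$ vanishes on the nonnegative Lipschitz functions that vanish on $S$. Together with the constants, these span $\operatorname{Lip}(M)$. ∎

**Proposition 3.5.** *Let $\xi$ represent $T\in\mathcal F(M)$ on $U$. There are finite, compactly supported measures $\alpha_n,\beta_n$ on $M$ such that*
$$\alpha_n(M)=\beta_n(M),\qquad\alpha_n|_U\le\xi^+,\qquad\beta_n|_U\le\xi^-,\qquad\|T-(\alpha_n-\beta_n)\|\to0.$$

*Proof.* Let $\mathcal P$ be the convex set of pairs $(\alpha,\beta)$ of finite, compactly supported measures with $\alpha|_U\le\xi^+$ and $\beta|_U\le\xi^-$. Let $\mathcal P_0$ consist of the pairs of equal mass. If the assertion fails, the Hahn–Banach theorem and (F1) give a Lipschitz function $f$ with
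$$T(f)>s:=\sup_{\mathcal P_0}\big(\alpha(f)-\beta(f)\big)\ge0.$$
We claim that, after a constant is subtracted, $f$ vanishes on $S$ and $\alpha(f)-\beta(f)\le s$ on all of $\mathcal P$.

Suppose first that $S\ne\emptyset$. Since $(t\delta_x,t\delta_y)\in\mathcal P_0$ for all $x,y\in S$ and $t>0$, the function $f$ is constant on $S$. Subtract this constant. Any pair in $\mathcal P$ can be balanced by adding an atom in $S$, which proves the claim.

Suppose next that $S=\emptyset$. If $\xi^+=0$, then Lemma 3.3 and $T(1)=0$ show that $T$ vanishes on bounded functions, so $T=0$ by (F2). As $T(f)>0$, we conclude that $\xi^+\neq0$, and likewise $\xi^-\ne0$. Hence the concave function
$$\varphi(m)=\sup\{\alpha(f)-\beta(f):(\alpha,\beta)\in\mathcal P,\ \alpha(M)-\beta(M)=m\}$$
is defined on an interval with $0$ in its interior. It is finite at $0$ and hence throughout. So $\varphi(m)\le s+tm$ for some $t\in\mathbb R$, and $f-t$ satisfies the claim.

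The claim and inner regularity give $\xi^+(f^+)+\xi^-(f^-)\le s$. By Lemma 3.3 for $T$ and $-T$,
$$T(f)=T(f^+)-T(f^-)\le\xi^+(f^+)+\xi^-(f^-)\le s,$$
a contradiction. ∎

## 4. Optimal plans

In this section we couple the measures of Proposition 3.5 and pass to a limit. Optimal couplings chosen arbitrarily need not be tight, so we begin by making a better choice.

### 4.1. A tight sequence of couplings

Let $\alpha_n,\beta_n$ be finite, compactly supported measures of equal mass, and suppose that $T_n=\alpha_n-\beta_n$ tends to $T$ in $\mathcal F(M)$. Let $\Sigma_n$ be the weakly compact convex set of measures on $M^2$ with marginals $\alpha_n,\beta_n$.

Let $\mathcal C$ be the convex cone of pseudometrics $c$ on $M$ that are bounded by a multiple of $d$. Write $\|c\|$ for the least such multiple.

**Lemma 4.1.** *There are $\sigma_n\in\Sigma_n$ such that $\sigma_n(c)$ converges for every $c\in\mathcal C$, and $\sigma_n(d)\to\|T\|$.*

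*Proof.* Let $\Lambda$ be the set of additive, positively homogeneous maps $\lambda:\mathcal C\to[0,\infty)$ such that
$$\sup\{T(f):\Delta f\le c\}\le\lambda(c)\le\|T\|\,\|c\|\qquad(c\in\mathcal C).\tag{4.1}$$
If $\tau_n\in\Sigma_n$ and $\Delta f\le c$, then $\tau_n(c)\ge T_n(f)\to T(f)$. So any limit of the maps $c\mapsto\tau_n(c)$ along a free ultrafilter satisfies the first inequality of (4.1). A function $f$ with $\Delta f\le c$ on a subset $K$ extends to $M$ with the same property, by the formula $\inf_{y\in K}(f(y)+c(\cdot,y))$. The classical duality theorem therefore gives
$$\min_{\tau\in\Sigma_n}\tau(c)=\sup\{T_n(f): f\in\operatorname{Lip}(M),\ \Delta f\le c\}.\tag{4.2}$$
Choosing $\tau_n$ with $\tau_n(d)=\|T_n\|$ and taking an ultrafilter limit shows that $\Lambda\ne\emptyset$. The pointwise infimum of a chain in $\Lambda$ belongs to $\Lambda$. By Zorn's lemma, $\Lambda$ has a minimal element $\lambda$, and $\lambda(d)=\|T\|$ by (4.1).

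Let $\eta_n=\|T-T_n\|$. We claim that a single $\sigma_n\in\Sigma_n$ satisfies
$$\sigma_n(c)\le\lambda(c)+\eta_n\|c\|\qquad\text{for all }c\in\mathcal C.\tag{4.3}$$
By (4.1) and (4.2), the inequality can be satisfied for each $c$ separately. By compactness, it suffices to satisfy it for finitely many $c_1,\dots,c_k$. If this were impossible, the compact convex set
$$\big\{\big(\sigma(c_i)-\lambda(c_i)-\eta_n\|c_i\|\big)_{i\le k}:\sigma\in\Sigma_n\big\}$$
would miss $(-\infty,0]^k$. Separation would give $t_i\ge0$ with $\sum_it_i(\sigma(c_i)-\lambda(c_i)-\eta_n\|c_i\|)>0$ for all $\sigma\in\Sigma_n$. Since $\|\sum t_ic_i\|\le\sum t_i\|c_i\|$, no $\sigma$ would satisfy the inequality for the single cost $\sum t_ic_i$. This proves the claim.

Let $\lambda'$ be the limit of the maps $c\mapsto\sigma_n(c)$ along any free ultrafilter. By (4.3), $\lambda'\le\lambda$. Hence $\lambda'\in\Lambda$, and minimality gives $\lambda'=\lambda$. Since the ultrafilter was arbitrary, $\sigma_n(c)\to\lambda(c)$ for every $c$. ∎

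**Proposition 4.2.** *For $\sigma_n$ as in Lemma 4.1, the measures $\rho_n=(d\wedge1)\sigma_n$ are uniformly tight.*

*Proof.* We claim that for all $\varepsilon>0$ and $0<\delta\le1$ there is a compact set $K$ with
$$\rho_n\big(M^2\setminus(K^{2\delta}\times K^{2\delta})\big)\le\varepsilon\qquad\text{for all }n.\tag{4.4}$$
Suppose not, and let $K_1$ be a point. Given $K_j$, choose $n_j$ for which (4.4) fails with $K=K_j$, and put $K_{j+1}=K_j\cup\operatorname{supp}\alpha_{n_j}\cup\operatorname{supp}\beta_{n_j}$. Define
$$\psi_j=(d_{K_j}-\delta)^+\wedge(\delta-d_{K_{j+1}})^+,\qquad c_j(x,y)=d(x,y)\wedge\big(\psi_j(x)+\psi_j(y)\big).$$
Since $\psi_j$ is nonnegative and 1-Lipschitz, $c_j$ is a pseudometric. The sets $\{\psi_j>0\}$ are pairwise disjoint, so at most two of the $c_j$ are nonzero at any $(x,y)$. Thus, for every $J\subset\mathbb N$, the sum $\sum_{j\in J}c_j$ is a pseudometric bounded by $2d$.

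By Lemma 4.1 and Schur's theorem, the vectors $(\sigma_n(c_j))_j$ converge in $\ell^1$. In particular, $\sup_n\sigma_n(c_j)\to0$ as $j\to\infty$.

On the other hand, let $x,y\in K_{j+1}$, with one of them outside $K_j^{2\delta}$. Then $\psi_j=\delta$ at that point, so $c_j(x,y)\ge\delta\,(d(x,y)\wedge1)$. Since $\sigma_{n_j}$ is concentrated on $K_{j+1}\times K_{j+1}$, we get $\sigma_{n_j}(c_j)>\delta\varepsilon$ for all $j$. This contradiction proves the claim.

Now let $H_k$ satisfy (4.4) with parameters $2^{-k}\varepsilon$ and $1/k$. The set $H=\bigcap_kH_k^{2/k}$ is closed and totally bounded, hence compact, and $\rho_n(M^2\setminus(H\times H))\le\varepsilon$ for all $n$. ∎

### 4.2. Flattening Lipschitz functions

A set $S$ is *purely 1-unrectifiable* if $\mathcal H^1(\gamma(Z))=0$ for every Lipschitz map $\gamma:Z\to S$ with $Z\subset\mathbb R$. We write $|Z|$ for Lebesgue measure.

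**Lemma 4.3.** *Let $K\subset M$ be compact and purely 1-unrectifiable, let $f$ be bounded and 1-Lipschitz, and let $0<\varepsilon<1$. There are bounded 1-Lipschitz functions $g_k$ tending pointwise to $f$, and open sets $O_k\supset\{(x,x):x\in K\}$, such that $|\Delta g_k|\le\varepsilon d$ on $O_k$.*

*Proof.* We may assume that $K\neq\emptyset$. Let $O_k$ be the set of $(x,y)$ for which $d_K(x)$, $d_K(y)$ and $d(x,y)$ are all less than $1/k$. Let $w_k=\varepsilon d$ on $O_k$ and $w_k=d$ elsewhere. Define
$$g_k(x)=\inf\Big\{f(x_0)+\sum_{i=1}^mw_k(x_{i-1},x_i):m\ge0,\ x_0,\dots,x_m\in M,\ x_m=x\Big\}.$$
Then $\inf f\le g_k\le g_{k+1}\le f$ and $|\Delta g_k|\le w_k$. It remains to prove convergence.

Suppose that $g_k(x)<f(x)-\eta$ for some $x$, some $\eta>0$ and all $k$. For each $k$ choose a chain witnessing this, and put $t_i=\sum_{j\le i}d(x_{j-1},x_j)$. Its length $\ell_k=t_m$ is at most $b=2\|f\|_\infty/\varepsilon$. Let $h_k:[0,b]\to\mathbb R$ be 1-Lipschitz with $h_k(t_i)=f(x_i)$.

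Let $I_k=\{i:(x_{i-1},x_i)\in O_k\}$, which is nonempty because $f$ is 1-Lipschitz, and let $Z_k=\bigcup_{i\in I_k}[t_{i-1},t_i]$. Then
$$\ell_k-|Z_k|\le\sum_iw_k(x_{i-1},x_i)<h_k(\ell_k)-h_k(0)-\eta.\tag{4.5}$$
For $i\in I_k$ choose $z_i\in K$ with $d(x_i,z_i)<1/k$, and let $\Gamma_k=\{(t_i,z_i):i\in I_k\}$. Pass to a subsequence along which $\ell_k\to\ell$, $h_k\to h$ uniformly, and $\Gamma_k\to\Gamma$ in the Hausdorff metric on compact subsets of $[0,b]\times K$.

Since $d(z_i,z_j)\le|t_i-t_j|+2/k$, the set $\Gamma$ is the graph of a 1-Lipschitz map $\gamma:Z\to K$ on a compact set $Z\subset[0,\ell]$. Moreover $h=f\circ\gamma$ on $Z$, so $|h(Z)|=0$. Every neighborhood of $Z$ eventually contains $Z_k$, so $\limsup|Z_k|\le|Z|$. Therefore
$$h(\ell)-h(0)\le|h([0,\ell])|\le\ell-|Z|\le\liminf(\ell_k-|Z_k|),$$
which contradicts (4.5). ∎

### 4.3. Existence

**Theorem 4.4.** *Let $S\subset M$ be closed and purely 1-unrectifiable, and let $\xi$ represent $T\in\mathcal F(M)$ on $U=M\setminus S$. There is a plan $\sigma$ with $T_\sigma=T$ and $\sigma(d)=\|T\|$ whose marginals restrict to $\xi^+$ and $\xi^-$ on $U$.*

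*Proof.* Take $\alpha_n,\beta_n$ from Proposition 3.5 and $\sigma_n$ from Lemma 4.1. By Proposition 4.2, we may pass to a subsequence along which $\rho_n=(d\wedge1)\sigma_n$ converges weakly to a tight measure $\rho$.

Let $D$ be the diagonal of $M^2$. Regard $\theta=\rho|_D$ as a measure on $M$, and put $\sigma=(d\wedge1)^{-1}\rho|_{M^2\setminus D}$. Since $(d\wedge1)(d\vee1)=d$,
$$\sigma(d)+\theta(M)=\rho(d\vee1)\le\liminf\sigma_n(d)=\|T\|.\tag{4.6}$$
In particular, $\sigma$ is a plan.

*Step 1: $\theta$ is concentrated on $S$.* Let $V\subset U$ be open with $\xi^+(V)<\infty$. For $r>0$, the open set $G=\{(x,y):x\in V,\ d(x,y)<r\}$ satisfies
$$\theta(V)\le\rho(G)\le\liminf\rho_n(G)\le r\,\xi^+(V).$$
So $\theta(V)=0$. Since $\theta$ is tight, $\theta(U)=0$.

*Step 2: $T=T_\sigma$.* Let $0<\varepsilon<1$ and choose a compact set $K\subset S$ with $\theta(M\setminus K)\le\varepsilon$. Let $g$ be bounded and 1-Lipschitz, with $|\Delta g|\le\varepsilon d$ on an open set $O\supset\{(x,x):x\in K\}$. Put $\Phi=\Delta g/(d\wedge1)$ off $D$ and $\Phi=0$ on $D$. Then $T(g)=\lim\rho_n(\Phi)$.

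For $0<r\le1/2$, let $\chi_r=1\wedge(2-d/r)^+$. The function $(1-\chi_r)\Phi$ is bounded and continuous. Also $\chi_r|\Phi|\le\varepsilon+1_{C_r}$, where $C_r$ is the closed set $\{d\le2r\}\setminus O$. Weak convergence gives
$$\big|T(g)-\sigma\big((1-\chi_r)\Delta g\big)\big|\le\varepsilon\|T\|+\rho(C_r).$$
As $r\downarrow0$, we have $\rho(C_r)\to\rho(D\setminus O)\le\varepsilon$. By dominated convergence,
$$|T(g)-T_\sigma(g)|\le\varepsilon(\|T\|+1).$$
By Lemma 4.3 and (F2), this bound extends to all bounded 1-Lipschitz functions, and by truncation to all 1-Lipschitz functions. Hence $T=T_\sigma$, and (4.6) gives $\sigma(d)=\|T\|$.

*Step 3: the marginals.* Let $\alpha,\beta$ be the restrictions to $U$ of the marginals of $\sigma$. For open $V\subset U$, the function equal to $(d\wedge1)^{-1}$ on $(V\times M)\setminus D$ and to $0$ elsewhere is lower semicontinuous. So $\alpha(V)\le\liminf\alpha_n(V)\le\xi^+(V)$. Thus $\alpha\in\mathcal R^+(U)$. A compact subset of $U$ is the intersection of a decreasing sequence of open sets of finite $\xi^+$-measure, so $\alpha\le\xi^+$ on compact sets and hence on all Borel sets. Likewise $\beta\le\xi^-$.

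By Step 2, $\alpha-\beta$ represents $T$ on $U$, so $\alpha-\beta=\xi$. Since $\alpha$ and $\beta$ are mutually singular, $\alpha=\xi^+$ and $\beta=\xi^-$. ∎

## 5. Duality

In this section we return to metric pairs. For a complete pair we apply the preceding results to $M=X/A$ and $S=\{*\}$, as permitted by Section 2.1.

### 5.1. Kantorovich–Rubinstein duality

**Theorem 5.1.** *Let $(X,A)$ be complete, let $\mu,\nu\in\mathcal R^+(X,A)$, and let $\xi=\mu-\nu$. Then $W_1(\mu,\nu)=W_1(\xi^+,\xi^-)$. If this number is finite, the following hold.*

1. *All couplings $\pi\in\Pi(\mu,\nu)$ of finite cost give the same functional $f\mapsto\pi(\Delta f)$ on $\operatorname{Lip}(X,A)$. It depends only on $\xi$, and we denote it by $\langle\xi,\cdot\rangle$.*
2. *If $f\in\operatorname{Lip}(X,A)$ is $|\xi|$-integrable, then $\langle\xi,f\rangle=\xi(f)$.*
3. *$W_1(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\pi(\bar d)=\max_{L(f)\le1}\langle\xi,f\rangle$.*

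*Proof.* By (2.1), adding the diagonal coupling of $\mu\wedge\nu$ turns a coupling of $\xi^+$ and $\xi^-$ into a coupling of $\mu$ and $\nu$ with the same cost. So $W_1(\mu,\nu)\le W_1(\xi^+,\xi^-)$, and we may assume that $W_1(\mu,\nu)<\infty$.

The measures $\mu$ and $\nu$ are concentrated on a closed separable set $Y\ni *$, so every coupling is concentrated on $Y\times Y$. A coupling $\pi$ of finite cost is therefore a plan, and $\xi$ represents $T_\pi$ on $X\setminus A$. By Corollary 3.4, $T=T_\pi$ depends only on $\xi$. This proves (1) and shows that $\|T\|\le W_1(\mu,\nu)$.

Theorem 4.4 gives $\sigma\in\Pi(\xi^+,\xi^-)$ with $T_\sigma=T$ and $\sigma(\bar d)=\|T\|$. Hence
$$\|T\|\le W_1(\mu,\nu)\le W_1(\xi^+,\xi^-)\le\sigma(\bar d)=\|T\|.$$
The minimum in (3) is attained by $\sigma$ plus the diagonal coupling of $\mu\wedge\nu$. The maximum is attained by (F1) and the Hahn–Banach theorem. Finally, for $|\xi|$-integrable $f$ we have $T(f)=\sigma(\Delta f)=\xi^+(f)-\xi^-(f)$, which is (2). ∎

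*Remark.* With $M=X$ and $S=\emptyset$, the same proof gives Theorem 5.1 for a complete metric space without reservoir, where $\bar d=d$ and couplings have marginals exactly $\mu$ and $\nu$.

**Theorem 5.2.** *Let $(X,A)$ be complete. Then $\mathcal M_{\mathrm{KR}}(X,A)$ is a vector space normed by $\|\cdot\|_{\mathrm{KR}}$, and $\xi\mapsto\langle\xi,\cdot\rangle$ is a linear isometry onto the normal, locally order bounded functionals on $\operatorname{Lip}(X,A)$. The functional $\langle\xi,\cdot\rangle$ is order bounded if and only if $\xi\in\mathcal M_1(X,A)$.*

*Proof.* By (F3) and Proposition 3.2, the normal, locally order bounded functionals are the elements of $\mathcal F(X/A)$ that are represented on $X\setminus A$. The map sending such a functional to its representing measure is linear, and it is injective by Corollary 3.4. By Theorem 4.4 its range lies in $\mathcal M_{\mathrm{KR}}(X,A)$. By Theorem 5.1 and its proof, every $\xi\in\mathcal M_{\mathrm{KR}}(X,A)$ represents $\langle\xi,\cdot\rangle$, which has norm $\|\xi\|_{\mathrm{KR}}$. This proves the first assertion.

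If $\xi\in\mathcal M_1(X,A)$, then routing all mass through $A$ has finite cost. By Theorem 5.1(2), $\langle\xi,\cdot\rangle$ is a difference of positive functionals, so it is order bounded.

Conversely, suppose that $|\langle\xi,g\rangle|\le C$ whenever $0\le g\le d_A$. Let $K\subset X\setminus A$ be compact with $\xi^-(K)=0$. It has a neighborhood of finite $|\xi|$-measure, so the Lipschitz functions $g_n=d_A\,(1-nd_K)^+$ are integrable for large $n$. Then
$$C\ge\xi(g_n)\longrightarrow\int_Kd_A\,d\xi^+.$$
By inner regularity, $\xi^+(d_A)\le C$. The same holds for $\xi^-$. ∎

In the next statement, $f_n\downarrow0$ means pointwise decrease to $0$, which is how sequential order continuity is used in the proofs of [BE]. The distinction matters: the functions $x^n$ have lattice infimum $0$ in $\operatorname{Lip}([0,1],\{0\})$, although $\delta_1(x^n)=1$.

**Corollary 5.3.** *If $X/A$ is complete and separable, then $(\mathcal M_1(X,A),\|\cdot\|_{\mathrm{KR}})$ is isometrically the space of order bounded functionals $T$ on $\operatorname{Lip}(X,A)$ such that $T(f_n)\to0$ whenever $f_n\downarrow0$.*

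*Proof.* Elements of $\mathcal M_1(X,A)$ have this property by dominated convergence. Conversely, such a $T$ is bounded, because the unit ball lies in $[-d_A,d_A]$. If $T$ were not normal, there would be a norm bounded net $f_i\downarrow0$ and $\varepsilon>0$ with $|T(f_i)|>\varepsilon$ on a cofinal set of indices. Along a suitable increasing sequence of these indices, $f_i\to0$ on a countable dense set and hence everywhere. This is a contradiction, so Theorem 5.2 applies. ∎

### 5.2. Integrable test functions

For an ideal $E\subset\operatorname{Lip}(X,A)$, let $E_1$ be its unit ball and let $E_1^+=\{f\in E_1:f\ge0\}$. Recall that $E$ is norming if the pointwise supremum of $E_1$ is $d_A$. The case $\mu=\delta_x$, $\nu=0$ shows that this condition is necessary for the next theorem.

**Theorem 5.4.** *Let $(X,A)$ be complete, let $\mu,\nu\in\mathcal R^+(X,A)$, and let $E$ be a norming ideal of $(\mu+\nu)$-integrable functions. Then $W_1(\mu,\nu)=\sup_{f\in E_1}(\mu(f)-\nu(f))$ in $[0,\infty]$.*

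*Proof.* Let $T(f)=\mu(f)-\nu(f)$ for $f\in E$, and let $s$ be the supremum. For $f\in E_1$ and any coupling $\pi$, we have $T(f)=\pi(\Delta f)\le\pi(\bar d)$. So $s\le W_1(\mu,\nu)$, and we may assume that $s<\infty$.

The set $E_1^+$ is directed upward and has supremum $d_A$. So for $f\in\operatorname{Lip}(X,A)$ with $L(f)\le1$, the net $(f\wedge h)\vee(-h)$, indexed by $h\in E_1^+$, lies in $E_1$ and tends pointwise to $f$. By (F2), the restriction map $\mathcal F(X/A)\to E'$ is an isometry. We show that $T$ lies in its range, which is closed.

Let $\varepsilon>0$. We claim that there is a finite set $F$ such that $T(f)\le\varepsilon$ for all $f\in E_1^+$ vanishing on $F$. Suppose not, and let $h\in E_1^+$. Since $\mu$ is concentrated on a separable set, dominated convergence gives a finite set $F$ with $\mu(h\wedge d_F)<\varepsilon/2$. Choose $f\in E_1^+$ vanishing on $F$ with $T(f)>\varepsilon$. Then $f\le d_F$, so
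$$T(h\vee f)=T(h)+T(f)-T(h\wedge f)>T(h)+\varepsilon/2.$$
Since $h\vee f\in E_1^+$, iteration contradicts $s<\infty$. This proves the claim.

Applying the claim also to $-T$, we obtain a finite set $F$ such that $T$ has norm at most $2\varepsilon$ on $E_F=\{f\in E:f|_F=0\}$. Extend $T|_{E_F}$ to $R\in E'$ with $\|R\|\le2\varepsilon$. Then $T-R$ vanishes on $E_F$, so it is a linear combination of evaluations at points of $F$. Hence $T$ is the restriction of some $\widetilde T\in\mathcal F(X/A)$, and $\|\widetilde T\|=s$.

Each point of $X\setminus A$ has a bounded open neighborhood $V$ on which some $h\in E_1^+$ is bounded below by a positive constant. Then $(\mu+\nu)(V)<\infty$, and every Lipschitz function vanishing off $V$ lies in $E$. Thus $\mu-\nu$ represents $\widetilde T$. By Theorem 4.4, Corollary 3.4 and Theorem 5.1, $W_1(\mu,\nu)=\|\widetilde T\|=s$. ∎

Let $\operatorname{Lip}_c(X,A)$ be the ideal of compactly supported functions. Following [BE], a measure is *locally 1-finite* if $d_A$ is integrable near each point of $X$. Such a measure integrates every element of $\operatorname{Lip}_c(X,A)$.

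**Corollary 5.5.** *For any metric pair, the following are equivalent.*

1. *Every closed ball $\overline B(x,r)$ with $r<d_A(x)$ is compact.*
2. *For all locally 1-finite $\mu,\nu\in\mathcal R^+(X,A)$, the operator norm of $\mu-\nu$ on $\operatorname{Lip}_c(X,A)$ equals $W_1(\mu,\nu)\in[0,\infty]$.*

*Proof.* Assume (1). A Cauchy sequence in $X/A$ that does not tend to $*$ eventually lies in such a ball, so the pair is complete. The functions $(r-d(x,\cdot))^+$ show that $\operatorname{Lip}_c(X,A)$ is norming, and Theorem 5.4 gives (2).

Conversely, let $r<d_A(x)$. Applying (2) to $\delta_x$ and $0$ gives a compactly supported 1-Lipschitz function $f$ with $f(x)>r$. Its support contains $\overline B(x,r)$. ∎

Boundedly compact pairs satisfy (1). For them, [BE, Theorem 1.2] represents every element $T$ of the sequentially order continuous dual of $\operatorname{Lip}_c(X,A)$ by a difference $\xi$ of locally 1-finite Radon measures. Hence $\|T\|_{\mathrm{op}}=W_1(\xi^+,\xi^-)$ for every such $T$, with no boundedness assumption on $T$ or $|T|$.

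### 5.3. Sharpness

Any duality formula whose right side depends only on $\mu-\nu$ makes $W_1$ translation invariant. So the next result shows that completeness is necessary.

**Proposition 5.6.** *A metric pair is complete if and only if $W_1(\mu+\lambda,\nu+\lambda)=W_1(\mu,\nu)$ for all $\lambda,\mu,\nu\in\mathcal R^+(X,A)$.*

*Proof.* For complete pairs, apply Theorem 5.1. Otherwise, take a Cauchy sequence in $X/A$ without a limit. Along it, $d_A$ tends to a positive number. We may pass to a subsequence of distinct points $x_n\in X\setminus A$ with $\sum_n\bar d(x_n,x_{n+1})<d_A(x_1)$. There is no cluster point, so $\lambda=\sum_{n\ge2}\delta_{x_n}$ belongs to $\mathcal R^+(X,A)$. The coupling $\sum_n\delta_{(x_n,x_{n+1})}$ gives
$$W_1(\delta_{x_1}+\lambda,\lambda)<d_A(x_1)=W_1(\delta_{x_1},0).\qquad∎$$

**Example 5.7** (Local finiteness is needed). Let $X=[0,1]$, $A=\{0\}$, $x_n=1-1/n$ and $\lambda=\sum_{n\ge2}\delta_{x_n}$. This measure is locally finite except at $1$. Moving $1$ to $x_N$, and $x_n$ to $x_{n+1}$ for $n\ge N$, couples $\delta_1+\lambda$ with $\lambda$ at cost $2/N$. So $W_1(\delta_1+\lambda,\lambda)=0$, and the infimum is not attained. On the other hand, $\|\delta_1\|_{\mathrm{op}}=1$.

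**Example 5.8** (Integrable potentials do not suffice). Let $X=\{a,z\}\cup\{x_n,y_n:n\ge1\}$ and $A=\{a\}$. Put $a$ at distance $3$ from the other points, let $d(x_n,y_n)=2^{-n}$, and let all remaining distances be $1$. This space is complete and discrete. Let
$$\mu=\delta_z+\sum_n\delta_{x_n},\qquad\nu=\sum_n\delta_{y_n}.$$
The coupling $\delta_{(z,a)}+\sum_n\delta_{(x_n,y_n)}$ has cost $4$. The 1-Lipschitz function with $f(a)=0$, $f(z)=f(x_n)=3$ and $f(y_n)=3-2^{-n}$ has $\langle\mu-\nu,f\rangle=4$. So $W_1(\mu,\nu)=4$ by Theorem 5.1.

Now let $u\in L^1(\mu)$ and $v\in L^1(\nu)$ satisfy $u(x)+v(y)\le\bar d(x,y)$. Then $v(y_n)\to0$, so $u(z)\le1$. Hence $\mu(u)+\nu(v)\le2$.

**Example 5.9** (The quadratic cost). Let $X=\{a,x,y\}\cup\{z_n:n\ge1\}$ and $A=\{a\}$. Put $a$ at distance $3$ from the other points, let $d(x,z_n)=d(y,z_n)=1+1/n$, and let all remaining distances be $2$. Let $\mu=\delta_x+\sum_n\delta_{z_n}$ and $\nu=\delta_y+\sum_n\delta_{z_n}$, and use the cost $d^2$.

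Moving $x$ to $z_n$ and $z_n$ to $y$ costs $2(1+1/n)^2$, which tends to $2$. A coupling that sends mass $t$ directly from $x$ to $y$ pays $4t$ for it. It also pays more than $1$ per unit for the rest of the mass leaving $x$, and for the rest of the mass entering $y$. So every coupling costs more than $2$, and no optimal coupling exists.
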